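# Exact order of the refined random coding bound for trellis codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Altuğ and Wagner showed that the pre-factor of the random coding bound gains a power $\rho/2$ when the channel is nonsingular. We determine how far this gain can be pushed for time-varying trellis codes with $S$ states that accept data at a constant rate for $N$ steps. For every discrete memoryless channel, every rate $R$ strictly between the cutoff rate and capacity, and all sufficiently large $S$ and $N/\log S$, the least message error probability has order
$$\min\{1,\;N\,(S\log^\gamma S)^{-\rho}\},$$
with or without feedback. Here $E_o(\rho)=\rho R$, and $\gamma$ is an explicit index of the channel and the rate. The values $\gamma=0$ and $\gamma=\frac12$ correspond to the dichotomy of Altuğ and Wagner. The gain doubles, to $\gamma=1$, exactly when Gallager's function has a corner at $\rho$. The only other values are $\frac14$, $\frac{\rho}{1+\rho}$ and $\frac{\rho}{2(1+\rho)}$, and each of them occurs.

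## I. Introduction

For block codes of length $n$ on a discrete memoryless channel (DMC), Altuğ and Wagner [1] refined the random coding bound between the critical rate and capacity. The i.i.d. ensemble has a pre-factor of $O(n^{-1/2})$ if the input distribution and the channel form a singular pair, and of $O(n^{-(1+\rho)/2})$ otherwise, where $-\rho$ is the slope of the exponent. A shorter derivation appears in [2], and the exact asymptotics of the ensemble in [3]. Refined lower bounds are known for symmetric channels [4], where both orders are optimal, and for constant composition codes [5], [6].

The extra power $\rho/2$ arises because the log-likelihoods of the competing codewords are spread over a range of order $\sqrt n$. One may ask whether a better ensemble can spread them further, and whether singularity alone decides the gain. The study of non-i.i.d. ensembles is also proposed in [1].

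We settle both questions for trellis codes, where the resource is the number $S$ of encoder states. The classical bounds in this setting are far apart. Above the cutoff rate, optimizing the bound of Yudkin [7] and Viterbi [8] (see also [9]) gives an error probability of $O(S^{-\rho}\log S)$ per step, where $E_o(\rho)=\rho R$. Viterbi's converse for shift-register encoders is $S^{-\hat\rho-o(1)}$, where $\hat\rho$ solves the same equation for the concave hull of $E_o$. If $E_o$ is not concave, even the exponents can differ.

For rates strictly between the cutoff rate and capacity, we show that the optimal error probability per step has order $(S\log^\gamma S)^{-\rho}$. There are three cases.

1. If $E_o$ is differentiable at $\rho$ and some optimal input distribution is nonsingular, then $\gamma=\frac12$. The gain of [1] carries over, and no trellis code improves on it.
2. If $E_o$ has a corner at $\rho$, then $\gamma=1$. The gain is doubled by a code whose input distribution is steered by the data.
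3. If every optimal input distribution is singular, then $\gamma$ is decided by input letters that no optimal distribution uses. It is one of $0$, $\frac{\rho}{2(1+\rho)}$, $\frac14$, $\frac{\rho}{1+\rho}$ and $\frac12$.

The lower bound needs no symmetry or composition assumption. It allows arbitrary next-state maps and noiseless feedback, and it removes the concave hull from Viterbi's converse at these rates. Arıkan [10] removed the hull from the corresponding bound on the computation of sequential decoding, and Sahai [11] used Viterbi's argument to bound delay exponents with feedback. We know of no earlier matching bounds on the pre-factor of trellis codes, even for the binary symmetric channel.

## II. Notation, Definitions and Statement of the Results

### A. Notation

Logarithms are natural. $W$ is a DMC from $\mathcal X$ to $\mathcal Y$ with capacity $C$. We write $\|\cdot\|$ for the $\ell_1$ norm of a vector and $\|\cdot\|_k$ for the $L^k$ norm of a random variable. The letter $A$ denotes a constant, at least $1$, that may change from line to line. Unless stated otherwise, all constants depend only on $W$ and $R$.

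### B. Definitions

Let $k_t:=\lfloor tR/\log 2\rfloor$. At time $t$ the encoder receives a string $B_t$ of $k_t-k_{t-1}$ independent fair bits. The number of possible data strings in $\ell$ consecutive steps therefore lies between $\frac12e^{\ell R}$ and $2e^{\ell R}$.

**Definition 1.** An $(N,R,S)$ *trellis code* has a set of $S$ states, a fixed initial state $\sigma_0$, and maps
$$X_t=\phi_t(\sigma_{t-1},B_t),\qquad \sigma_t=\psi_t(\sigma_{t-1},B_t),\qquad 1\le t\le N .$$
These inputs are followed by a finite *tail* of inputs determined by $\sigma_N$. The decoder estimates $B_1^N$ from all the outputs. In a code *with feedback*, every input may also depend on all earlier outputs, and $\psi_t$ may depend on $Y_1^t$. The infimum of the average error probability is denoted by $P_e(N,R,S)$, or by $P_{e,\mathrm{fb}}(N,R,S)$ with feedback. ◊

Let
$$E_o(\rho,Q):=-\log\sum_y\Big[\sum_xQ(x)W(y|x)^{\frac1{1+\rho}}\Big]^{1+\rho},\qquad E_o(\rho):=\max_QE_o(\rho,Q).$$
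The cutoff rate is $R_o:=E_o(1)$. Fix $R\in(R_o,C)$, let $\rho\in(0,1)$ solve $E_o(\rho)=\rho R$, and let $\mathcal Q$ be the set of maximizers of $E_o(\rho,\cdot)$. For $Q\in\mathcal Q$ put
$$a^*(y):=\sum_xQ(x)W(y|x)^{\frac1{1+\rho}},\qquad \mathcal Y^*:=\{y:a^*(y)>0\}.$$
Lemma 1 below shows that $\rho$ is unique, that $a^*$ does not depend on $Q$, and that $\mathcal Q$ is convex. Define
$$f^*(y):=e^{\rho R}a^*(y)^{1+\rho},\qquad V^*(y|x):=e^{\rho R-c^*(x)}\,W(y|x)^{\frac1{1+\rho}}a^*(y)^\rho, \tag{1}$$
where $c^*(x)$ makes $V^*(\cdot|x)$ a probability distribution. Gallager's necessary and sufficient condition for optimality [12, Theorem 5.6.5] says that $c^*\ge0$, with equality on the support of $Q$.

A letter $x$ is *tight* if $c^*(x)=0$. It *leaks* if $W(\mathcal Y^*|x)<1$. As in [1], $Q$ is *singular* if $W(y|x)=W(y|z)$ whenever $Q(x)W(y|x)Q(z)W(y|z)>0$.

**Definition 2 (The index $\gamma$).**

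(i) If $E_o$ is not differentiable at $\rho$, then $\gamma:=1$.

(ii) If $E_o$ is differentiable at $\rho$ and some $Q\in\mathcal Q$ is nonsingular, then $\gamma:=\frac12$.

(iii) Otherwise, by convexity of $\mathcal Q$, for each $y\in\mathcal Y^*$ the letters used by members of $\mathcal Q$ share a single nonzero value $w(y)$ of $W(y|x)$. For a tight letter $x$, let
$$\zeta_x:=\log\frac{w(Y)}{W(Y|x)},\qquad Y\sim V^*(\cdot|x).$$
Let $\beta_x:=\frac\rho{1+\rho}$ if $x$ leaks and $\beta_x:=\frac12$ if it does not. Then $\gamma$ is the maximum, over tight $x$, of
$$\gamma_x:=\begin{cases}\beta_x,& \mathrm E\zeta_x\ne0,\\ \beta_x/2,&\mathrm E\zeta_x=0\text{ and }\zeta_x\not\equiv0,\\ 0,&\zeta_x\equiv0.\end{cases}$$
◊

### C. Results

**Theorem 1.** Let $W$ be any DMC and $R\in(R_o,C)$. There is a constant $K_1$ such that, for all sufficiently large $S$ and all $N\ge1$,
$$P_e(N,R,S)\le\frac{K_1N}{(S\log^\gamma S)^{\rho}} .$$
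The bound is attained by a time-varying shift-register encoder with a tail of length $O(\log S)$.

*Proof:* See Section III.

**Theorem 2.** Let $W$ be any DMC and $R\in(R_o,C)$. There are constants $K_2,K_3>0$ such that, for all sufficiently large $S$ and all $N\ge K_3\log S$,
$$P_{e,\mathrm{fb}}(N,R,S)\ge K_2\min\Big\{1,\frac{N}{(S\log^\gamma S)^{\rho}}\Big\}.$$

*Proof:* See Section IV.

Since $P_{e,\mathrm{fb}}\le P_e\le1$, these theorems give the exact order of both quantities. The next result shows that no case of Definition 2 is empty.

**Theorem 3.**

(i) There is a channel with six inputs and three outputs, and a rate in $(R_o,C)$, for which $\gamma=1$.

(ii) For every $\rho\in(0,1)$, each of the values $\frac12$, $\frac14$, $\frac\rho{1+\rho}$ and $\frac{\rho}{2(1+\rho)}$ is the index of a three-input channel whose optimal input distribution is unique and singular.

*Proof:* See Section V.

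**Remark 1.**

(i) On a symmetric channel the uniform input is optimal for every $\rho$. Hence $\gamma=0$ if the channel is singular and $\gamma=\frac12$ if it is not, in parallel with [1], [4]. On a channel with positive entries, $\gamma\in\{\frac12,1\}$.

(ii) The theorems concern encoders that accept data at a constant rate, and they leave the block-coding bounds of [1] unchanged. We make no claim about time-invariant encoders, bit error probability, or rates $R\le R_o$. ◊

## III. Proof of Theorem 1

### A. Overview

We use Fano's auxiliary set [13] and a change of measure on triples, as in [1]. The auxiliary event is now the first passage of a random walk. The new ingredient is an ensemble that spreads the log-likelihood of a competing path over a range of order $\log^\gamma S$.

The following notation is shared with Section IV. Put $\nu:=\log S$, and take $S$ sufficiently large throughout. Let
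$$a(y):=a^*(y)\quad(y\in\mathcal Y^*),\qquad a(y):=\nu^{-1/(1+\rho)}\quad(y\notin\mathcal Y^*).$$
Define $f$, $V$ and $c$ as in (1), with $a$ in place of $a^*$. Let
$$\xi(x,y):=R+\log\frac{a(y)}{W(y|x)^{1/(1+\rho)}},$$
which is $+\infty$ if $W(y|x)=0$. Whenever $W(y|x)>0$, we have $\xi(x,y)\le A$ and
$$V(y|x)=W(y|x)\,e^{\rho\xi(x,y)-c(x)}=f(y)\,e^{R-\xi(x,y)-c(x)} . \tag{2}$$

Note that $f=f^*+O(1/\nu)$. If $x$ does not leak, then $c(x)=c^*(x)$ and $V(\cdot|x)=V^*(\cdot|x)$. If $x$ leaks, then
$$c(x)-c^*(x)=\Theta(\nu^{-\frac\rho{1+\rho}}),\qquad V(\cdot|x)=V^*(\cdot|x)+O(\nu^{-\frac\rho{1+\rho}}). \tag{3}$$

Call $x$ *moved* if $V^*(\cdot|x)\ne W(\cdot|x)$. Every leaking letter is moved, so an unmoved letter has $V(\cdot|x)=W(\cdot|x)$. There is a constant $\theta\in(0,1)$ with
$$\sum_y\sqrt{V(y|x)W(y|x)}\le\theta\qquad\text{for every moved }x. \tag{4}$$

**Lemma 1.**

(i) The number $\rho$ exists and is unique, and $a^*$ does not depend on $Q\in\mathcal Q$. If $\mathcal X_1$ is the set of tight letters that do not leak, then $\mathcal Q=\{P:P(\mathcal X_1)=1,\ PV^*=f^*\}$.

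(ii) For $Q\in\mathcal Q$, the number $d(Q):=R-\partial_\rho E_o(\rho,Q)$ satisfies
$$d(Q)=\sum_{x,y}Q(x)V^*(y|x)\xi(x,y)=\tfrac1\rho D(V^*\|W|Q)\in(0,R).$$
$E_o$ is differentiable at $\rho$ if and only if $d$ is constant on $\mathcal Q$.

(iii) There are a strictly positive distribution $q$ on $\mathcal Y$ and an $\eta\in(0,R)$ such that $D(W(\cdot|x)\|q)\le R-\eta$ for every unmoved $x$.

**Lemma 2.** Let $T_\ell$ be the partial sums of independent variables $\vartheta_i$ with $\mathrm E\vartheta_i\ge1/b$ and $\mathrm Ee^{|\vartheta_i|}\le b$. Then, for every $\varphi\ge0$,
$$\Big\|\sum_\ell\varphi(T_\ell)\Big\|_3\le A_b\sum_{j\in\mathbb Z}\sup_{[j,j+1]}\varphi ,$$
where $A_b$ depends only on $b$.

*Proof:* Both lemmas are proved in Appendix A. Appendix B states the three classical inequalities that we cite.

### B. The ensemble

We may assume $S=2^m$. The state consists of the last $m$ data bits and is initially zero. The tail conveys $\sigma_N$ by a block code of length $O(\nu)$ and maximal error probability at most $S^{-2}$. The decoder recovers $\sigma_N$ and then finds the most likely path that ends there.

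Choose $Q_1\in\mathcal Q$, a distribution $Q_2$ and a number $\beta$ according to the cases of Definition 2.

- In case (i), take $Q_1,Q_2\in\mathcal Q$ with $d(Q_1)\neq d(Q_2)$, and $\beta=1$.
- In case (ii), take $Q_1=Q_2$ nonsingular, and $\beta=1$.
- In case (iii) with $\gamma>0$, let $Q_2$ be the point mass at a tight letter $x_0$ with $\gamma_{x_0}=\gamma$, and take $\beta=\beta_{x_0}$.
- If $\gamma=0$, take $Q_2=Q_1$ and $\beta=1$.

Put $Q^p:=(1-p)Q_1+pQ_2$ and $p_0:=\frac12\nu^{\beta-1}$.

By Lemma 1(ii), we can fix $\kappa\in(0,1/R)$ with $(1/R+3\kappa)\max_{\mathcal Q}d<1$. Divide time into *frames* of length $n:=2\lfloor\kappa\nu/2\rfloor$. In each frame, let $J\in[0,1)$ be the binary fraction formed by the first $\lceil\log_2\nu\rceil$ data bits of that frame. These bits arrive in the first half of the frame and remain in the register until the frame ends.

Label the edges of the trellis independently, each with law $Q^p$, where
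$$p=p_0\ \text{ in the first half of a frame},\qquad p=p_0(1-J/2)\ \text{ in the second half}.$$
Thus $p\in[p_0/2,p_0]$, and all these laws have the same support.

We record two estimates. Since $Q^p$ uses only tight letters, (2) and (3) give
$$\chi_p:=\sum_{x,y}Q^p(x)W(y|x)e^{\rho\xi(x,y)}=\sum_xQ^p(x)e^{c(x)}\in[1,\,1+A/\nu]. \tag{5}$$

Next let $r_p(y):=\sum_zQ^p(z)e^{R-\xi(z,y)}$. On $\mathcal Y^*$ we have $r_p=1+p\,r$ for a fixed function $r$, and $\sum_yf^*(y)r(y)=0$ because $Q_2$ uses only tight letters. Off $\mathcal Y^*$ we have $r_p\le1$, and we put $r:=0$ there. Hence
$$r_p(y)\le e^{p\,r(y)},\qquad\text{and either } r\equiv0\text{ or }p\le\nu^{-1/2}. \tag{6}$$

### C. The error probability

Fix the transmitted message. A *detour* on $(s,s+\ell]$ is a path that has the true state at times $s$ and $s+\ell$ and shares no edge with the true path in between. It *wins* if its likelihood on that interval is at least that of the true path. If $\sigma_N$ is recovered and the decoder errs, then some detour wins.

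A detour has more than $m$ data bits, and the last $m$ of them are prescribed. There are therefore at most $2e^{\ell R}/S$ candidate strings. The labels $Z_t$ of a detour are independent of the true inputs and outputs $(X_t,Y_t)$.

Fix $s$. Let $p_t$ and $p_t'$ be the parameters along the true path and the detour, and put
$$T_\ell:=\sum_{t=s+1}^{s+\ell}\xi(X_t,Y_t),\qquad T'_\ell:=\sum_{t=s+1}^{s+\ell}\xi(Z_t,Y_t),\qquad h:=\nu+\gamma\log\nu .$$
The detour wins exactly when $T'_\ell\le T_\ell$. We show that some detour starting at $s$ wins with probability at most $Ae^{-\rho h}$. A union bound over $s$ then proves the theorem.

*Very long detours.* By (6),
$$\Pr\{T'_\ell\le T_\ell\mid X,Y\}\le \mathrm E[e^{T_\ell-T'_\ell}\mid X,Y]\le e^{T_\ell-\ell R+A\ell/\sqrt\nu}.$$
Using $\min\{1,u\}\le u^{\rho/2}$, some detour of length $\ell$ wins with probability at most $e^{A\ell/\sqrt\nu}\,\mathrm Ee^{\rho T_\ell/2}$.

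The last expectation is a product of factors $\sum_xQ^p(x)e^{c(x)/2}\sum_y\sqrt{V(y|x)W(y|x)}$. Since $d(Q_1)>0$, the law $Q_1$ uses a moved letter. By (3) and (4), each factor is therefore at most a constant smaller than $1$. So lengths above $L:=\lceil A'\nu\rceil$ contribute at most $S^{-2}$ for a suitable constant $A'$. From now on $\ell\le L$.

*The auxiliary event.* By (5), $e^{\rho T_\ell}$ is a submartingale with mean at most $A$. Hence
$$\Pr\{\max_{\ell\le L}T_\ell\ge h\}\le Ae^{-\rho h}. \tag{7}$$

*The complement of the auxiliary event.* Let $\tilde{\mathrm P}$ make the triples $(X_t,Y_t,Z_t)$ independent, with laws
$$\frac{Q^{p_t}(x)W(y|x)e^{\rho\xi(x,y)}}{\chi_{p_t}}\cdot\frac{Q^{p'_t}(z)e^{R-\xi(z,y)}}{r_{p'_t}(y)} .$$
Under $\tilde{\mathrm P}$ the following hold.

- The law of $(X_t,Y_t)$ does not depend on the detour.
- $Y_t$ has law $fr_{p_t}/\chi_{p_t}=f^*+O(\nu^{-1/2})$, and it lies outside $\mathcal Y^*$ with probability $O(1/\nu)$.
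- Consequently $\tilde{\mathrm E}e^{|\xi(X_t,Y_t)|}\le A$. The mean of $\xi(X_t,Y_t)$ is $d(Q^{p_t})$ if $\beta=1$, and $d(Q_1)+o(1)$ otherwise.

The sequence $p'_t$ is constant on each of a bounded number of intervals. By (6),
$$\prod_{t=s+1}^{s+\ell}r_{p'_t}(Y_t)\le\Omega:=\exp\Big(\frac A{\sqrt\nu}\max_{j\le L}\Big|\sum_{t=s+1}^{s+j}r(Y_t)\Big|\Big).$$
The summands are independent and bounded, with means $O(\nu^{-1/2})$. Hoeffding's maximal inequality therefore gives $\|\Omega\|_3\le A$.

We now change measure, use (5), and enlarge the sum over detours to a sum over all candidate strings. The probability that some detour wins outside the event in (7) is at most
$$\frac AS\sum_{\ell\le L}\tilde{\mathrm E}\Big[\Omega\,e^{(1-\rho)T_\ell}\,e^{T'_\ell-T_\ell};\ T'_\ell\le T_\ell<h\Big], \tag{8}$$
where the free bits of the candidate string are uniformly distributed.

Let $\ell_0:=(1/R+3\kappa)\nu$. For $\ell\le\ell_0$, the choice of $\kappa$ gives $\tilde{\mathrm E}T_\ell\le(1-2\epsilon)\nu$ for a constant $\epsilon>0$. By Chernoff's bound, $T_\ell>(1-\epsilon)\nu$ has probability at most $e^{-\nu/A}$. Since $h\ge\nu$, the Cauchy–Schwarz inequality shows that these lengths contribute at most $A\nu e^{-\nu/A}e^{(1-\rho)h}$ to the sum in (8).

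For $\ell>\ell_0$, let $F$ be the first complete frame after time $s$. It lies in $(s,s+2n]$, so all its bits are free. Define
$$\omega:=\sup_u\tilde{\mathrm P}\Big\{\sum_{t\in F}\xi(Z_t,Y_t)\in[u,u+1]\ \Big|\ (Y_t)_{t\in F}\Big\},$$
where the probability includes the average over the value of $J$ in $F$. Given $(X,Y)$, the sum over $F$ is independent of the rest of $T_\ell'$. Summing over unit intervals gives
$$\tilde{\mathrm E}[e^{T'_\ell-T_\ell};\,T'_\ell\le T_\ell\mid X,Y]\le2\omega .$$

**Lemma 3.** $\|\omega\|_3\le A\nu^{-\gamma}$.

By Hölder's inequality and Lemmas 2 and 3, the lengths $\ell>\ell_0$ contribute at most
$$2\|\Omega\|_3\,\|\omega\|_3\,\Big\|\sum_\ell e^{(1-\rho)T_\ell}\mathbf 1\{T_\ell<h\}\Big\|_3\le A\nu^{-\gamma}e^{(1-\rho)h}.$$
Thus (8) is at most $AS^{-1}\nu^{-\gamma}e^{(1-\rho)h}=Ae^{-\rho h}$, as required. It remains to prove Lemma 3.

### D. Proof of Lemma 3

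The case $\gamma=0$ is trivial, so let $\gamma>0$. Then $Q^p$ is nonsingular. In cases (ii) and (iii) this holds by construction. In case (i), singularity would make $\xi$ a function of $y$ alone on the letters used, and Lemma 1 would give $d(Q_1)=d(Q_2)$.

More precisely, there is a $y_0\in\mathcal Y^*$ such that, given $Y_t=y_0$, the variable $\xi(Z_t,y_0)$ takes two fixed distinct values, each with probability at least $p_0/A$.

Consider three parts of $F$: the odd times of its first half, the even times of its first half, and its second half. Except with probability $Ae^{-\nu/A}$, the empirical distribution of the outputs in each part is within any prescribed constant of $f^*$. Since $\omega\le1$, it suffices to show $\omega\le A\nu^{-\gamma}$ for such outputs.

Condition on the outputs and on $J$. Split the sum over $F$ into its odd-time and even-time parts, which are independent. By the Kolmogorov–Rogozin inequality, each part puts probability at most $A(\nu p_0)^{-1/2}\le A\nu^{-\beta/2}$ on any unit interval. This proves the lemma when $\gamma=\beta/2$.

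Now let $\gamma=\beta$. Each part has variance at most $A\nu^\beta$. This is clear if $\beta=1$. If $\beta<1$ and $Y_t\in\mathcal Y^*$, then $\xi(Z_t,Y_t)$ is constant unless $Z_t=x_0$, which has probability $O(p_0)$. If $Y_t\notin\mathcal Y^*$, then $Z_t=x_0$ surely.

Let $\mu_J$ be the conditional mean of the sum. If the sum lies in $[u,u+1]$, then one part deviates from its mean by at least $(|u-\mu_J|-1)/2$. Given that part, the other must lie in a unit interval. By Chebyshev's inequality, the conditional probability of $[u,u+1]$ is at most
$$\frac{A\nu^{-\beta/2}}{1+(u-\mu_J)^2\nu^{-\beta}} . \tag{9}$$

We next show that $\mu_J$ moves with $J$. For $y\notin\mathcal Y^*$, the conditional mean of $\xi(Z_t,y)$ does not depend on $p$. For $y\in\mathcal Y^*$, put $m_i(y):=\sum_zQ_i(z)e^{R-\xi(z,y)}\xi(z,y)$, summed over $z$ with $W(y|z)>0$. The conditional mean and its derivative in $p$ are
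$$\frac{(1-p)m_1+p\,m_2}{1+p\,r}\qquad\text{and}\qquad\frac{m_2-(1+r)m_1}{(1+p\,r)^2}.$$
The last denominator is $1+o(1)$. The $f^*$-average of the last numerator is $d(Q_2)-d(Q_1)$ in case (i), and $\mathrm E\zeta_{x_0}/(1+\rho)$ in case (iii). Both are nonzero.

Summing over the second half of $F$, we obtain
$$|\mu_J-\mu_{J'}|\ge\nu p_0|J-J'|/A\ge\nu^\beta|J-J'|/A.$$
Since $J$ is uniform on a regular grid of at least $\nu$ points, the average of (9) over $J$ is at most $A\nu^{-\beta/2}(\nu^{-1}+\nu^{-\beta/2})\le A\nu^{-\beta}$. ∎

## IV. Proof of Theorem 2

### A. Overview

We let the channel follow $V$ from a time $s$ until a likelihood ratio reaches a threshold, and show that the encoder then runs out of states. A stopping time, in place of a window of fixed length, is what avoids the concave hull and accommodates feedback. We then add up the changes of measure over $s$, a device used in change-point analysis by Yakir and Pollak [14].

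Fix a code with feedback and reveal $\sigma_N$ to the decoder, which makes the tail irrelevant. An optimal decoder chooses the lexicographically first most likely message among those that lead to $\sigma_N$ under the observed outputs. Let $\mathcal E$ be its error event and $\mathbb P$ the true law.

The message *survives on $(s,t]$* if $B_{s+1}^t$ is the lexicographically first maximizer of $\prod_{s<i\le t}W(Y_i|x_i)$ among the strings that lead from $\sigma_s$ to $\sigma_t$ under $Y_1^t$. If it fails to survive on some interval, splicing in the preferred string shows that $\mathcal E$ occurs.

Let $\mathcal G_t$ be generated by $B_1^N$ and $Y_1^t$, so that $X_{t+1}$ is $\mathcal G_t$-measurable. Put $A_0:=\log(1/\min_yq(y))$, and let $L:=\lceil A_1\nu\rceil$, where
$$\eta A_1=3+\frac{3A_0}{2\log(1/\theta)}.$$
Let $h:=\nu+\gamma\log\nu+A_2$, with $A_2\ge0$ to be chosen. For $0\le s\le N-L$, define
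$$\Lambda_{s,t}:=\sum_{i=s+1}^t\log\frac{V(Y_i|X_i)}{W(Y_i|X_i)},\qquad \tau_s:=\min\{t>s:\Lambda_{s,t}\ge\rho h\}\wedge(s+L).$$
Let $G_s:=e^{\Lambda_{s,\tau_s}}$, and let $\mathbb Q_s$ have density $G_s$ with respect to $\mathbb P$. Under $\mathbb Q_s$ the message is uniform, and the channel is $V$ on $(s,\tau_s]$ and $W$ elsewhere.

### B. One starting time

**Lemma 4.** For each $\delta>0$ there is an $A_2$ such that $\mathbb Q_s(\mathcal E)\ge1-\delta$ for all sufficiently large $S$, all codes and all $s$.

*Proof:* Constants in this proof may depend on $\delta$ but not on $A_2$. We take $S$ so large that $h\le2\nu$.

Let $\mathbb V$ be the law under which the channel is $V$ on all of $(s,s+L]$. It agrees with $\mathbb Q_s$ up to time $\tau_s$, so it suffices to bound the $\mathbb V$-probability of survival on $(s,\tau_s]$.

Given $B_1^s$ and $Y_1^{s+\ell}$, at most $S$ strings survive on $(s,s+\ell]$, one for each final state. Hence, for any $g\ge0$,
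$$\mathbb V\Big\{\text{survival on }(s,s+\ell],\ \prod_{i=s+1}^{s+\ell}V(Y_i|X_i)\le g(Y_{s+1}^{s+\ell})\Big\}\le2Se^{-\ell R}\sum_{\mathbf y}g(\mathbf y). \tag{10}$$

*Step 1: A typical event.* Sums over $i$ below run from $s+1$ to $s+\ell$. For a function $\varphi(x,y)$, consider the martingale
$$M_\ell(\varphi):=\sum_i\big(\varphi(X_i,Y_i)-\mathrm E_{V(\cdot|X_i)}\varphi(X_i,\cdot)\big).$$
Let $\mathcal T$ be the event that $|M_\ell(\varphi)|\le A\sqrt\nu$ for all $\ell\le L$, where $\varphi$ ranges over $\log(V/W)$, $\log(V/q)$ and the indicators of the output letters. These functions have uniformly bounded second moments under $V$.

In case (iii) of Definition 2, put $w:=1$ off $\mathcal Y^*$ and $\zeta(x,y):=\log(w(y)/W(y|x))$. In that case we also include in $\mathcal T$ the condition
$$|M_\ell(\zeta)|\le A\nu^\gamma+\nu^{-\gamma}\sum_i\mathrm E_{V(\cdot|X_i)}\zeta^2\qquad\text{for all }\ell\le L. \tag{11}$$
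By the Dubins–Savage inequality, $\mathbb V(\mathcal T^c)\le\delta/3$ for a suitable $A$.

*Step 2: The threshold is not reached.* By (4) and Jensen's inequality, $D(V(\cdot|x)\|W(\cdot|x))\ge2\log(1/\theta)$ for moved $x$. If $\mathcal T$ holds and $\Lambda_{s,s+L}<\rho h$, the interval therefore contains at most $3\nu/(2\log(1/\theta))$ moved letters.

Each moved letter has $D(V(\cdot|x)\|q)\le A_0$. Lemma 1(iii) and the choice of $A_1$ give
$$\sum_{i=s+1}^{s+L}\log\frac{V(Y_i|X_i)}{q(Y_i)}\le L(R-\eta)+\frac{3A_0\nu}{2\log(1/\theta)}+\nu\le LR-2\nu .$$
By (10), this case contributes at most $2/S$.

*Step 3: The threshold is reached at time $s+\ell$.* Now $\Lambda:=\Lambda_{s,s+\ell}\in[\rho h,\rho h+A]$. Let $P$ be the composition of the inputs on the interval. Let $\Delta_\ell$ be the $\ell_1$ distance between the vector of output counts and $\ell f^*$, and put
$$\Gamma:=\sum_ic(X_i),\qquad \Psi:=1+\Gamma+\Delta_\ell/\sqrt\nu .$$
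We claim that on $\mathcal T$
$$\Big|\sum_i\xi_o(Y_i)-h\Big|\le A\nu^\gamma\Psi, \tag{12}$$
where, in the three cases of Definition 2 respectively,
$$\xi_o\equiv1,\qquad \xi_o\equiv d,\qquad \xi_o(y)=R+\log\frac{a(y)}{w(y)^{1/(1+\rho)}} .$$

In case (i), both $\ell$ and $h$ are $O(\nu)$, so (12) is immediate.

For the other two cases, we first compare $P$ with $\mathcal Q$. A letter that is not tight occurs at most $A\Gamma$ times. By (3), a leaking letter occurs at most $A\nu^{\rho/(1+\rho)}\Gamma$ times. Since $\rho<1$, it follows that $\ell P(\mathcal X\setminus\mathcal X_1)\le A\sqrt\nu\,\Gamma$.

On $\mathcal T$ we have $\ell\|PV-f^*\|\le\Delta_\ell+A\sqrt\nu$, and $V=V^*$ on $\mathcal X_1$. By Lemma 1(i) and Hoffman's bound, some $Q\in\mathcal Q$ satisfies
$$\ell\|P-Q\|\le A\sqrt\nu\,\Psi . \tag{13}$$

In case (ii), $\mathcal T$, (13) and Lemma 1(ii) give
$$\Lambda=\ell D(V\|W|P)+O(\sqrt\nu)=\ell\rho d+O(\sqrt\nu\,\Psi),$$
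which is (12).

In case (iii), (2) gives
$$\Lambda=\rho\sum_i\xi_o(Y_i)+\frac\rho{1+\rho}\sum_i\zeta(X_i,Y_i)-\Gamma .$$
In view of (11), it suffices to show that for every $x$,
$$\ell P(x)\,|\mathrm E_{V(\cdot|x)}\zeta|\le A\nu^\gamma\Psi,\qquad \ell P(x)\,\mathrm E_{V(\cdot|x)}\zeta^2\le A\nu^{2\gamma}\Psi . \tag{14}$$
The function $\zeta$ is bounded on the support of $W$, so (14) holds for letters that are not tight. It vanishes for letters used by a member of $\mathcal Q$.

Any other tight letter has $\ell P(x)\le A\nu^{\beta_x}\Psi$, by the count above if it leaks and by (13) if it does not. Its two moments in (14) are within $O(\nu^{-\beta_x})$ of those of $\zeta_x$. By Definition 2, $\gamma\ge\beta_x$ if $\mathrm E\zeta_x\neq0$, and $2\gamma\ge\beta_x$ if $\zeta_x\not\equiv0$. This proves (14), and hence (12).

*Step 4: Summing over $\ell$.* By (2), $\sum_i\xi(X_i,Y_i)=(\Lambda+\Gamma)/\rho\ge h$. Using (2) again, and then (12) to bound $\Gamma$ from below,
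$$\prod_iV(Y_i|X_i)\le e^{\ell R-h}\prod_if(Y_i)\cdot\exp\Big(1+\frac{\Delta_\ell}{\sqrt\nu}-\frac{|\sum_i\xi_o(Y_i)-h|}{A\nu^\gamma}\Big).$$
The right side depends only on the outputs, so (10) applies.

Let $\bar f$ be $f$ normalized to total mass one. Then $\bar f=f^*+O(1/\nu)$, and $\prod_if(y_i)\le A\prod_i\bar f(y_i)$ for $\ell\le L$. With the $Y_i$ i.i.d. of law $\bar f$, the total contribution of Step 3 is at most
$$ASe^{-h}\,\mathrm E\Big[e^{\max_{\ell\le L}\Delta_\ell/\sqrt\nu}\sum_{\ell\le L}\exp\Big(-\frac{|\sum_i\xi_o(Y_i)-h|}{A\nu^\gamma}\Big)\Big].$$

The first factor in the expectation has bounded $L^2$ norm, by Hoeffding's maximal inequality. The variables $\xi_o(Y_i)$ satisfy the hypotheses of Lemma 2. In case (iii) this is because their mean is $d+o(1)$, while outputs outside $\mathcal Y^*$ have probability $O(1/\nu)$ and satisfy $e^{|\xi_o|}\le A\nu$. So the second factor has $L^2$ norm at most $A\nu^\gamma$.

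The contribution is thus at most $AS\nu^\gamma e^{-h}=Ae^{-A_2}$. Choose $A_2$ to make this at most $\delta/3$, and take $S\ge6/\delta$. ∎

### C. All starting times

Let $I_s$ be the indicator that $X_{s+1}$ is moved. We may assume $\mathbb P(\mathcal E)\le\eta/(4R)$, since otherwise there is nothing to prove. Fano's inequality and Lemma 1(iii) give
$$NR-\frac{N\eta}4-2\log2\le I(B_1^N;Y_1^N,\sigma_N)\le\nu+\sum_{t=1}^N\mathrm E\,D(W(\cdot|X_t)\|q)\le\nu+N(R-\eta)+A_0\sum_{s=0}^{N-1}\mathrm EI_s .$$
From now on, sums over $s$ run from $0$ to $N-L$. Put $\alpha:=\eta/(2A_0)$. For $N\ge K_3\nu$ with $K_3$ large,
$$\sum_s\mathbb Q_s\{I_s=1\}=\sum_s\mathrm EI_s\ge\alpha N . \tag{15}$$
The equality holds because $\mathbb Q_s=\mathbb P$ on $\mathcal G_s$. Fix $A_2$ by applying Lemma 4 with $\delta=\alpha/4$.

Let $G:=\sum_sI_sG_s$. For any $\lambda>0$,
$$\mathbb P(\mathcal E)\ge\frac1\lambda\,\mathrm E[G;\ \mathcal E,\ G\le\lambda]=\frac1\lambda\sum_s\mathbb Q_s\{I_s=1,\ \mathcal E,\ G\le\lambda\}. \tag{16}$$
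It remains to bound $G$ under $\mathbb Q_s$.

Let $G'_s$ be the sum of the $G_j$ with $\tau_j\le s$ or $j\ge\tau_s$. These terms involve only times at which the channel is $W$, so $\mathrm E_{\mathbb Q_s}G_s'\le N$.

For the other terms, let $H_s:=\max_{s\le t\le N}e^{\Lambda_{s,t}}$. If $j<s<\tau_j$, then $G_j\le e^{\Lambda_{j,s}}H_s$. If $s\le j<\tau_s$, then $G_j\le e^{-\Lambda_{s,j}}H_s$. Therefore
$$G\le G'_s+H_s\big(U_s^2+\bar U_s^2\big),\qquad U_s:=\sum_{j<s}I_je^{\Lambda_{j,s}/2},\qquad \bar U_s:=\sum_{s\le j<\tau_s}I_je^{-\Lambda_{s,j}/2}.$$
We bound $H_s$, $U_s$ and $\bar U_s$ in turn.

Up to time $\tau_s$, the process $e^{\Lambda_{s,t}}$ is at most $A_3e^{\rho h}$ for a constant $A_3$. Afterwards it is a nonnegative $\mathbb Q_s$-martingale. Hence, for $u\ge1$,
$$\mathbb Q_s\{H_s>uA_3e^{\rho h}\}\le1/u.$$

Next, $U_{s+1}=(U_s+I_s)e^{\Lambda_{s,s+1}/2}$. By (4), under $\mathbb P$,
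$$\mathrm E[U_{s+1}\mid\mathcal G_s]\le U_s+1-(1-\theta)I_sU_s .$$
Summing over $s$ gives $\sum_s\mathrm E_{\mathbb Q_s}[I_sU_s]=\sum_s\mathrm E[I_sU_s]\le N/(1-\theta)$.

Finally, on $\{s\le j<\tau_s\}$, (4) gives
$$\mathrm E_{\mathbb Q_s}[e^{-\Lambda_{s,j+1}/2}\mid\mathcal G_j]\le\big(1-(1-\theta)I_j\big)e^{-\Lambda_{s,j}/2}.$$
Summing over $j$ gives $\mathrm E_{\mathbb Q_s}\bar U_s\le1/(1-\theta)$.

Take $\lambda:=uN+2u^3A_3e^{\rho h}$. By Markov's inequality,
$$\sum_s\mathbb Q_s\{I_s=1,\ G>\lambda\}\le\frac Nu\Big(2+\frac2{1-\theta}\Big)\le\frac{\alpha N}4$$
for a large enough constant $u$. Together with (15), (16) and Lemma 4, this yields
$$\mathbb P(\mathcal E)\ge\frac{\alpha N/2}{uN+2u^3A_3e^{\rho h}} .$$
Since $e^{\rho h}=e^{\rho A_2}(S\log^\gamma S)^\rho$, the theorem follows. ∎

## V. Proof of Theorem 3

**(i)** We combine two symmetric channels, in the manner of Gallager's example of a nonconcave $E_o$ [12, Section 5.6]. The six rows of $W$ are the cyclic shifts of
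$$u_1=(\tfrac23,\tfrac13,0)\qquad\text{and}\qquad u_2=(\tfrac56,\tfrac1{12},\tfrac1{12}).$$
Put $F_i(t):=\sum_yu_i(y)^t$. The uniform distribution on the family with the smaller value of $F_i(\frac1{1+\rho})$ satisfies Gallager's condition. Hence
$$E_o(\rho)=\rho\log3-(1+\rho)\log\min_iF_i\big(\tfrac1{1+\rho}\big).$$

The function
$$F_1(t)-F_2(t)=-(\tfrac56)^t+(\tfrac23)^t+(\tfrac13)^t-2(\tfrac1{12})^t$$
equals $\sqrt{2/3}-\sqrt{5/6}<0$ at $t=\frac12$. It vanishes at $t=1$, where its derivative is $H(u_2)-H(u_1)\approx0.566-0.637<0$. It therefore has a zero $t_0\in(\frac12,1)$.

The coefficients change sign twice. By Descartes' rule for exponential sums, there are at most two real zeros counted with multiplicity, so $t_0$ is simple. Thus $E_o$ has a corner at $\rho=1/t_0-1\in(0,1)$.

The ratio $E_o(\rho)/\rho$ is $\log3$ minus the smaller of the Rényi entropies of $u_1$ and $u_2$ of order $1/(1+\rho)$. It is strictly decreasing, so the rate $R=E_o(\rho)/\rho$ lies in $(R_o,C)$.

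**(ii)** Fix $\rho\in(0,1)$ and put $\delta:=1/(1+2^\rho)$. To a probability vector $v$ on $\{1,2,3,4\}$ associate the row
$$W_v(y):=\tfrac\delta2(4v_y)^{1+\rho},\qquad y\le4,$$
with any remaining mass placed on a fifth output.

If $v$ is a permutation of $(\frac12,\frac14,\frac14,0)$, the four entries sum to $1$. If $\sum_yv_y^2<2^{-3/2}$, they sum to less than $1$. Indeed, the Rényi entropy of order $1+\rho$ of $v$ then exceeds $\frac32\log2$, whereas that of $(\frac12,\frac14,\frac14,0)$ does not.

Let the first two rows correspond to $(\frac12,0,\frac14,\frac14)$ and $(0,\frac12,\frac14,\frac14)$. They form a binary erasure channel with two erasure symbols. Let the third row be $W_v$, with $v$ taken from the table below.

The uniform distribution $Q_1$ on the first two inputs makes $a^*$ constant on $\mathcal Y^*=\{1,2,3,4\}$. All three letters meet Gallager's condition with equality. So $Q_1\in\mathcal Q$, the third letter is tight, and $V^*(\cdot|3)=v$.

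In each row of the table, either the third letter leaks or $v_3\ne v_4$. No optimal distribution can then use it. Hence $\mathcal Q=\{Q_1\}$, and $Q_1$ is singular.

The function $E_o(\cdot,Q_1)$ is strictly concave, so $R:=E_o(\rho)/\rho<C$ and $E_o(1,Q_1)<R$. By concavity, any $Q$ with $E_o(1,Q)\ge R$ would lie in $\mathcal Q$. It follows that $R>R_o$.

Direct substitution gives
$$\mathrm E\zeta_3=(1+\rho)\big[H(v)-(1+v_3+v_4)\log2\big].$$
Let $z\in(\frac12,\frac45)$ solve $H(z,1-z)=z\log2$. A solution exists by the intermediate value theorem. The four choices of $v$ are as follows, and $\zeta_3\not\equiv0$ for each.

| $v$ | leaks | $\mathrm E\zeta_3$ | $\gamma$ |
|---|---|---|---|
| $(\frac12,\frac14,\frac14,0)$ | no | positive | $\frac12$ |
| $(\frac14,\frac14,\frac12,0)$ | no | $0$ | $\frac14$ |
| $(\frac14,\frac14,\frac14,\frac14)$ | yes | positive | $\frac\rho{1+\rho}$ |
| $(\frac{1-z}2,\frac{1-z}2,\frac z2,\frac z2)$ | yes | $0$ | $\frac\rho{2(1+\rho)}$ |

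The last two vectors have $\sum_yv_y^2\le0.34<2^{-3/2}$, so their rows do leak. ∎

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Each $E_o(\cdot,Q)$ is concave and analytic, vanishes at $0$, and has slope $I(Q;W)$ there. Its slope is everywhere positive if $I(Q;W)>0$ [12, Theorem 5.6.3]. It cannot coincide with $t\mapsto tR$ on an interval, since analyticity would then give $R_o\ge R$.

(i) The ratio $E_o(t)/t$ is continuous, tends to $C$ as $t\to0$, and equals $R_o$ at $t=1$. So $\rho$ exists. If $\rho_1<\rho_2$ were two solutions, a maximizer $Q$ at $\rho_2$ would satisfy $E_o(t,Q)=tR$ on $[0,\rho_2]$ by concavity, which is impossible.

The vector $a^*$ minimizes the strictly convex function $\sum_ya(y)^{1+\rho}$ over a convex set, so it is unique. Members of $\mathcal Q$ are supported on $\mathcal X_1$. For $P$ supported on $\mathcal X_1$, the equation $PV^*=f^*$ is equivalent to $\sum_xP(x)W(\cdot|x)^{1/(1+\rho)}=a^*$, and hence to $P\in\mathcal Q$.

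(ii) Differentiation, as in [1, Appendix B], gives
$$\partial_\rho E_o(\rho,Q)=\sum_{x,y}Q(x)V^*(y|x)\big(R-\xi(x,y)\big).$$
The two expressions for $d(Q)$ follow from this and (2). The slope is positive, so $d(Q)<R$. By concavity the slope is at most $E_o(\rho,Q)/\rho=R$, and equality would force linearity on $[0,\rho]$. So $d(Q)>0$.

By Danskin's theorem, the right and left derivatives of $E_o$ at $\rho$ are the maximum and minimum of $\partial_\rho E_o(\rho,Q)$ over $\mathcal Q$. This gives the last assertion.

(iii) If every letter is moved, there is nothing to prove. Let $P$ be supported on unmoved letters. By (2), such letters have $\xi=c^*/\rho$ and $D(W(\cdot|x)\|f^*)\le R-c^*(x)$. Hence
$$I(P;W)\le R-\sum_xP(x)c^*(x)-D(PV^*\|f^*).$$
If $I(P;W)\ge R$, then $P\in\mathcal Q$ by (i), and $d(P)=0$. This contradicts (ii). The unmoved letters therefore form a channel of capacity less than $R$. Take $q$ to be its capacity-achieving output distribution, mixed with a small amount of the uniform distribution. ∎

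*Proof of Lemma 2.* A second-order expansion gives a $t\in(0,\frac12)$ and a $\theta'<1$, depending only on $b$, with $\mathrm Ee^{-t\vartheta_i}\le\theta'$. So any $k$ consecutive increments have sum at most $1$ with probability at most $e^t\theta'^{\,k}$.

If the walk visits a unit interval more than $k$ times, it lies in that interval at least $k$ steps after its first visit. This has probability at most $e^t\theta'^{\,k}/(1-\theta')$. The number of visits thus has bounded third moment, and Minkowski's inequality completes the proof. ∎

## Appendix B: Auxiliary Results

**Kolmogorov–Rogozin inequality** (see [15]). Let $\vartheta_i$ be independent, and suppose that $\vartheta_i$ puts probability at most $1-\pi_i$ on every closed interval of length $t>0$. Then $\sum_i\vartheta_i$ puts probability at most $K(\sum_i\pi_i)^{-1/2}$ on every such interval, where $K$ is universal.

**Dubins–Savage inequality** [16]. Let $M_\ell$ be a martingale with $M_0=0$ and conditional increment variances $v_i$. For $b_1,b_2>0$,
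$$\Pr\Big\{M_\ell\ge b_1+b_2\sum_{i\le\ell}v_i\ \text{ for some }\ell\Big\}\le\frac1{1+b_1b_2}.$$

**Hoffman's bound** [17]. Consider a feasible finite system of linear equations and inequalities. The distance from any point to its solution set is at most a constant, depending only on the system, times the total violation of the constraints at that point.
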